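# Worst-Case Order of Kinematic Abstractions in Approximate Simulation-based Hierarchical Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate simulation-based hierarchical control (ASHC) replaces a complex system by an abstraction and refines the motions of the abstraction through an interface. This paper determines how many states the abstraction needs in the worst case. We consider kinematic abstractions, whose input is their velocity, on compact, piecewise convex operating sets. For every $C^1$ output map with $p$ components we construct one abstraction of order $2p+1$. Whatever the dynamics and the state dimension $n$, it matches the precision of every kinematic abstraction of any order, up to an arbitrarily small loss and at a possibly lower speed. For input-affine systems with unconstrained inputs and bracket-generating input vector fields, it attains every precision at every speed. The order $2p+1$ is sharp. The interface switches, and this is essential. If $p\ge2$, $n\ge4$ and the operating set is a convex body, then for a set of output maps that is open and dense in the uniform norm, kinematic abstractions of order below $n$ have an error floor under all continuous interfaces. For polynomial outputs, it is undecidable whether a continuous interface can achieve a given order and precision. An explicit example illustrates the gap.

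## I. Introduction

Controllers for rich specifications are usually synthesised on models with few states, whereas robots, vehicles and power networks have many. Approximate simulation-based hierarchical control (ASHC), introduced by Girard and Pappas [1], designs the controller on a small model, the *abstraction*, and passes its commands to the *concrete system* through an *interface*. The abstraction must reproduce the output trajectories of the concrete system, and the interface must keep the two outputs close. The linear theory of [1] has been extended to flat systems [2] and Lur'e-type systems [3]. It has also been complemented by sum-of-squares designs [4], relaxed simulation relations [5], and data-driven and learning-based methods [6], [7].

Niu, Girard and Scarciotti [8] formulated both requirements for general nonlinear systems. Given the output map $h$, their procedure seeks a mapping $m$ from concrete to abstract states and a mapping $\sigma$ (denoted by $p$ in [8]) in the opposite direction, such that $\sigma$ solves an invariance equation and
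$$h\circ\sigma\circ m=h. \tag{1}$$
The abstraction is then given as many independent inputs as states, so it is an integrator up to feedback. We call such abstractions *kinematic*. However, the procedure restarts whenever (1) fails, and a constructive condition for (1) with nonlinear $h$ is left open in [8, Section IV-C]. The underlying question is whether the order can always be reduced, and how far.

In this paper, we answer this question for kinematic abstractions of a system with $n$ states and $p$ outputs, on a compact, piecewise convex operating set. Unless stated otherwise, precision refers to sufficiently slow abstract motions.

1. One abstraction of order $2p+1$, built from $h$ alone, is as precise as any abstraction of any order, up to an arbitrarily small loss (Theorem 1). No stability or controllability assumption is needed. With unconstrained inputs and bracket-generating input vector fields, it attains every precision at every speed (Corollary 1).
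2. For every $p$, order $2p$ can be insufficient (Theorem 2).
3. If the interface must be continuous, order $3$ still suffices for $p=1$ (Proposition 2). For $p\ge2$, $n\ge4$ and a convex operating set with interior, an open and dense set of output maps, in the uniform norm, allows no arbitrarily precise reduction at all (Theorem 3). There are two-output systems satisfying the standing assumptions of [8] for which (1) requires order $n$, while a switching interface needs only order $5$ (Corollary 2).
4. No algorithm decides whether a continuous interface can achieve a given order and precision, even for integrators with two polynomial outputs (Theorem 4).

The tools have classical origins. Our abstraction is a realisation of the Reeb space of $h$ [9], whose points are known in robotics as self-motion manifolds [10]. Lemma 3 is a differentiable version of an embedding theorem of Eilenberg, see [11], [12]. Obstructions to continuous inverse kinematics are well known [13], [14], but they concern the case in which the abstract state is the output itself. Topological obstructions for autoencoders [15], [16] concern the reconstruction of the whole state. Here the abstract state is freely designed, only two outputs have to be followed, and the interface may have arbitrary memory. The contrast between smooth and Lipschitz simulation functions parallels the one for control Lyapunov functions [17], [18].

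Section II collects preliminary material and Section III formulates the order problem. Section IV solves it, first for arbitrary and then for continuous interfaces. Section V gives an example and Section VI concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or induced norm. We identify $\mathbb R^2$ with $\mathbb C$ and write $S^1=\mathbb R/2\pi\mathbb Z$ and $\mathbb T^d=(S^1)^d$. Polyhedra are compact. "Component" means connected component. A continuous map is *$\pi_1$-injective* if it induces an injection of fundamental groups. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones.

## II. Preliminaries

### A. Nonlinear Control Systems

The concrete system is
$$\Sigma:\quad \dot x=f(x,u),\qquad y=h(x),$$
where $x$ belongs to an open set $D\subseteq\mathbb R^n$, $u\in U\subseteq\mathbb R^{n_u}$, $f$ is locally Lipschitz, and $h:D\to\mathbb R^p$ is $C^1$. Inputs are measurable and locally bounded. The system is *input-affine* if $f(x,u)=\bar f(x)+g(x)u$.

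The behaviours to be preserved are those in a non-empty *operating set* $X\subset D$. Throughout, $X$ is a finite union of compact convex sets, such as a ball or a polyhedron. Such a set is star-shaped near each of its points. Hence the components of a relatively open subset of $X$ are relatively open and polygonally connected.

### B. Topological Tools

We use the fact that a polyhedron embedded in $\mathbb R^n$ is a retract of an open neighbourhood [19, Appendix], and the following two results.

- **(T1)** (van Kampen–Flores, see [20, Section 5.1].) Every continuous map from the $p$-skeleton of the $(2p+2)$-simplex to $\mathbb R^{2p}$ identifies two points that lie in disjoint faces.
- **(T2)** (See [21].) There is a finitely presented torsion-free group with an unsolvable word problem.

The next lemma is a variant of a standard homological argument, cf. [16].

**Lemma 1.** Let $d\ge1$. If there is a $\pi_1$-injective map $F$ from $\mathbb T^d$ to an open subset of $\mathbb R^k$, then $k>d$.

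*Proof.* Take the component of the open set containing the image, and let $M$ be its connected covering with fundamental group $F_*\pi_1(\mathbb T^d)$. The lift $\tilde F:\mathbb T^d\to M$ is an isomorphism on $\pi_1$. Since the torus is aspherical, some $G:M\to\mathbb T^d$ induces the inverse isomorphism, and $G\circ\tilde F$ is homotopic to the identity [19, Proposition 1B.9]. Thus $H_d(M;\mathbb Z)\neq0$. But $M$ is a connected non-compact $k$-manifold, so its homology vanishes in degrees at least $k$ [19, Proposition 3.29]. ∎

## III. Order Problem: Formulation

We first state the two requirements of ASHC in terms of trajectories, and then relate them to simulation functions.

### A. Requirement 1: $m$-Relation

**Definition 1.** A *(kinematic) abstraction of order $k$* is a pair $(m,\kappa)$, with $m:D\to\mathbb R^k$ of class $C^1$ and $\kappa:\mathbb R^k\to\mathbb R^p$ continuous, such that $\kappa\circ m=h$ on $X$. Its dynamics are
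$$\dot\xi=v,\qquad \psi=\kappa(\xi).$$

The input $v=\frac{\partial m}{\partial x}f(x,u)$ gives the $m$-relation of [8, Definition 4] on $X$. Every output trajectory generated by $\Sigma$ in $X$ is therefore reproduced exactly.

### B. Requirement 2: Bounded Output Discrepancy

Given an open neighbourhood $V$ of $m(X)$ and a speed $\nu>0$, a trajectory $\xi:[0,\infty)\to V$ is *admissible* if it is $\nu$-Lipschitz. Trajectories on bounded intervals are extended by constants.

**Definition 2.** An *interface* assigns to each admissible $\xi$ a state and input trajectory $(x,u)$ of $\Sigma$ on $[0,\infty)$, whose restriction to each $[0,t]$ depends only on that of $\xi$. In particular, $x(0)$ is a function of $\xi(0)$. The interface is *continuous* if, for each fixed $\xi(0)$ and $T$, the state $x(T)$ depends continuously on $v\in L^\infty(0,T)$.

The abstraction *has precision $\varepsilon$ at speed $\nu$* if, for some $V$ and some interface,
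$$\|\kappa(\xi(t))-h(x(t))\|\le\varepsilon$$
for all admissible $\xi$ and all $t\ge0$. It *has precision $\varepsilon$* if this holds for some $\nu>0$.

A continuous interface may be dynamic and time-varying. It need not choose $x(0)$ continuously, nor work from any other initial state.

We now show that simulation functions produce continuous interfaces, even when they are designed for other abstract dynamics $\dot\xi=\phi(\xi,v)$. Following [8, Definition 3], a $C^1$ function $W:\mathbb R^k\times D\to\mathbb R_{\ge0}$ is a *simulation function* if there are $\alpha,\eta\in\mathcal K_\infty$ and $\gamma\in\mathcal K$ such that, for all $\xi\in m(X)$, $x\in D$ and $v$, some $u\in U$ gives
$$W\ge\alpha(\|\kappa(\xi)-h(x)\|),\qquad \frac{\partial W}{\partial\xi}\phi(\xi,v)+\frac{\partial W}{\partial x}f(x,u)\le-\eta(W)+\gamma(\|v\|). \tag{2}$$

**Lemma 2.** Let $\Sigma$ be input-affine with $U$ convex, and let $W$ be a simulation function whose sublevel sets in $m(X)\times D$ are compact. Suppose that each $\xi\in m(X)$ satisfies $\phi(\xi,v)=0$ for some $\|v\|\le\nu_0$. Then $(m,\kappa)$ has, with a continuous interface, every precision
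$$\varepsilon>\varepsilon_W:=\alpha^{-1}\big(\eta^{-1}(\gamma(\nu_0))\big).$$

*Proof.* Choose $\ell$ with $\eta^{-1}(\gamma(\nu_0))<\ell<\alpha(\varepsilon)$, and let $\xi\in m(X)$. By (2), wherever $W\ge\ell$ some $u$ gives $\frac{\partial W}{\partial x}f(x,u)<0$. In particular, the minimum of $W(\xi,\cdot)$ is below $\ell$.

Take a compact $C\subset D$ whose interior contains every $x$ with $W(\xi,x)\le\ell$ for some $\xi\in m(X)$. By compactness, $m(X)$ has a bounded neighbourhood $V$ such that, on $\bar V\times C$:

- $\min_{x\in C}W(\xi,x)<\ell$, and $W>\ell$ when $x\in\partial C$;
- $W\le\ell$ implies $\|\kappa(\xi)-h(x)\|<\varepsilon$;
- $W=\ell$ implies $\frac{\partial W}{\partial x}f(x,u)<0$ for some $u\in U$.

As in [17], a partition of unity gives a smooth feedback $u_w(\xi,x)\in U$ and $c>0$ with $\frac{\partial W}{\partial x}f(x,u_w)\le-c$ on this compact level set. Choose $\nu$ with $\nu\|\partial W/\partial\xi\|<c$ there. Closed-loop solutions that start in $C$ with $W<\ell$ then remain in $C$ with $W<\ell$. Continuity follows from Gronwall's inequality. ∎

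The functions $W$ constructed in [8, Theorem 4] have compact sublevel sets. For the driftless designs of [8], including its converter example, $\nu_0=0$ and hence $\varepsilon_W=0$.

**Remark 1.** The number $\varepsilon_W$ is the error certified while the abstraction stands still. Without control of some such quantity, (2) is too weak to define an order problem. For example, take $\dot x=-x+u$ with $h$ globally Lipschitz and $h(0)=0$. Then (2) holds for $m=h$, $\kappa=\mathrm{id}$, $\phi=-\xi+v$, $W=\|\xi\|^2+\|x\|^2$ and $u=0$, although the concrete system ignores the abstraction.

**Problem 1.** Determine the least order that always suffices to match, up to an arbitrarily small loss, the precision of kinematic abstractions of arbitrary order. Do so (1) for arbitrary interfaces and (2) for continuous interfaces.

## IV. Order Problem: Solution

### A. An Abstraction of Order $2p+1$

The abstraction records the output and the component of the output fibre in which the state lies. We show that $p+1$ additional coordinates suffice for this.

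**Lemma 3.** There is a $C^1$ map $\mu:D\to\mathbb R^{p+1}$ such that two points of $X$ have the same image under $m_h:=(h,\mu)$ if and only if they lie in the same component of a fibre $X\cap h^{-1}(y)$.

*Proof.* Consider the Banach space of bounded $C^1$ maps $D\to\mathbb R^{p+1}$ with bounded derivative. Let $\mathcal F_0$ be the subspace of maps that, on a relative neighbourhood of each point of $X$, equal $G\circ h$ for some $C^1$ map $G:\mathbb R^p\to\mathbb R^{p+1}$. Let $\mathcal F$ be its closure. Elements of $\mathcal F_0$, and hence of $\mathcal F$, are constant on components of fibres.

Put $E=\{(x,x')\in X^2:h(x)=h(x')\}$. Let $x,x'$ lie in different components of the fibre over $y$. This compact fibre splits into disjoint compact sets $A\ni x$ and $A'\ni x'$. Take a smooth function $a$, compactly supported in $D$, equal to $1$ near $A$ and to $0$ near $A'$. By compactness, the fibres over a neighbourhood of $y$ lie in the open set where $a$ is locally constant. Let $b$ be a smooth bump function supported in that neighbourhood and equal to $1$ near $y$.

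The function $\chi=a\cdot(b\circ h)$ satisfies $c\chi\in\mathcal F_0$ for all $c\in\mathbb R^{p+1}$. Moreover, $\chi(z)=1$ and $\chi(z')=0$ for all $(z,z')$ in a compact neighbourhood $Q$ of $(x,x')$ in $E$. The set
$$\mathcal G_Q=\{\mu\in\mathcal F:\ \mu(z)\ne\mu(z')\text{ for all }(z,z')\in Q\}$$
is open in $\mathcal F$.

It is also dense. For $\mu\in\mathcal F_0$, the differences $\mu(z')-\mu(z)$ with $(z,z')\in Q$ lie in finitely many sets $(G'-G)(\mathbb R^p)$, which have measure zero in $\mathbb R^{p+1}$. Thus there are arbitrarily small $c$ outside these sets, and for them $\mu+c\chi\in\mathcal G_Q$.

Countably many sets $Q$ cover all pairs lying in different components of a fibre. By Baire's theorem, some $\mu$ belongs to all the corresponding $\mathcal G_Q$. ∎

Let $\kappa_h:\mathbb R^{2p+1}\to\mathbb R^p$ be the projection onto the first $p$ coordinates. Then $(m_h,\kappa_h)$ is an abstraction that depends only on $h$ and $X$.

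**Lemma 4.** For every $\delta>0$ there are $\beta\in(0,\delta]$ and $\Lambda>0$ with the following property. Any $x,x'\in X$ with $\|m_h(x)-m_h(x')\|\le\beta$ are joined by a polygonal path in $X$, of length at most $\Lambda$, whose image under $h$ has diameter at most $\delta$.

*Proof.* If $m_h(x)=m_h(x')$, the two points lie in one component of $\{z\in X:\|h(z)-h(x)\|<\delta/2\}$. They are joined by a polygonal path in this set. Adding two short segments joins all nearby pairs. Finitely many such neighbourhoods cover the compact set $\{m_h(x)=m_h(x')\}\subseteq X^2$. Their union contains $\{\|m_h(x)-m_h(x')\|\le\beta\}$ for small $\beta$. ∎

**Theorem 1.** Let $f$ and $U$ be arbitrary. If some abstraction, of any order, has precision $\varepsilon$, then the abstraction $(m_h,\kappa_h)$ of order $2p+1$ has every precision $\varepsilon'>\varepsilon$. If the former has precision $\varepsilon$ at every speed, the latter has precision $\varepsilon'$ at every speed.

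*Proof.* Let $(m,\kappa)$ have precision $\varepsilon$ at speed $\nu$, and let $M>0$ bound $\|\partial m/\partial x\|$ on $X$. Apply Lemma 4 with $\delta=(\varepsilon'-\varepsilon)/2$, and put
$$\tau=\frac{M\Lambda}{\nu},\qquad \nu'=\frac{\beta}{3\tau},\qquad V'=\{\xi:\operatorname{dist}(\xi,m_h(X))<\beta/3\}.$$
For each $\xi\in V'$, fix $s(\xi)\in X$ with $\|m_h(s(\xi))-\xi\|<\beta/3$.

Given a $\nu'$-Lipschitz trajectory $\xi$ in $V'$, put $x_i=s(\xi(i\tau))$. Then $\|m_h(x_i)-m_h(x_{i-1})\|\le\beta$. Define $z(t)=x_0$ on $[0,\tau]$. On $[i\tau,(i+1)\tau]$, $i\ge1$, let $z$ traverse at constant speed a path from $x_{i-1}$ to $x_i$, fixed in advance for each pair by Lemma 4. This construction is non-anticipative. On that interval,
$$\|h(z(t))-\kappa_h(\xi(t))\|\le\|h(z(t))-h(x_{i-1})\|+\|m_h(x_{i-1})-\xi(t)\|\le\delta+\frac\beta3+2\tau\nu'\le2\delta,$$
and the same bound holds on $[0,\tau]$.

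The trajectory $m\circ z$ lies in $m(X)$, has speed at most $M\Lambda/\tau=\nu$, and has output $h\circ z$. Feeding it to the given interface yields a total error of at most $\varepsilon+2\delta=\varepsilon'$. Since $\nu'$ is proportional to $\nu$, the last statement follows. ∎

**Remark 2.** If all fibres in $X$ are connected, one can take $\mu=0$, and order $p$ suffices. This is the case for linear $h$ and convex $X$, which accounts for the first-order abstraction of the converter in [8].

**Remark 3.** For a fixed precision, Baire's theorem can be replaced by the explicit shifted grids of Kolmogorov and Ostrand [22]. Take $p+1$ cubic grids of side $\delta$ in $\mathbb R^p$, the $i$-th shifted by $i\delta/(p+1)$ in every coordinate. Every point is at distance at least $\delta/(2p+2)$ from the walls of some grid. Let $b_i$ be smooth, equal to $1$ at such points for grid $i$, and zero near its walls. Number the finitely many components of the preimages in $X$ of its open cubes that meet $h^{-1}(\operatorname{supp}b_i)$. Let $\mu_i$ equal this number times $b_i\circ h$. Two points with the same $(h,\mu)$ then lie in one component of the preimage of a cube, which is all that Lemma 4 uses at that scale.

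For a large class of systems, the hypothesis of Theorem 1 is automatic.

**Corollary 1.** Let $\Sigma$ be smooth and input-affine with $U=\mathbb R^{n_u}$. Suppose that the columns of $g$ and their iterated Lie brackets span $\mathbb R^n$ at every point of $D$. Then $(m_h,\kappa_h)$ has every precision $\varepsilon>0$ at every speed.

*Proof.* By Theorem 1, it suffices to treat $m=\mathrm{id}$ with $\kappa=h$ near $X$. This is the classical approximate tracking property, which we prove in non-anticipative form. Fix $\nu$, a small neighbourhood $V$ of $X$, and a small $\delta>0$.

Let $z\in\bar V$ and $\|x-z\|\le\delta$. By the Chow–Rashevskii theorem, a piecewise constant input $w$ on $[0,1]$ steers $\dot x=g(x)w$ from $x$ to $z$ inside the open ball of radius $2\delta$ about $z$. Apply $u(t)=w(t/s)/s$ to $\Sigma$ on $[0,s]$. In rescaled time the dynamics are $s\bar f+gw$. For some $0<s\le\delta/(2\nu)$, the state therefore stays in that ball and ends at distance less than $\delta/2$ from $z$.

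These properties are open in $(x,z)$, so finitely many manoeuvres serve all pairs. Start from $x(0)=\xi(0)$ and repeatedly apply a manoeuvre for the current pair $(x,\xi)$. At the end of each manoeuvre $\|x-\xi\|\le\delta$, and at all times $\|x-\xi\|\le3\delta$. The durations are bounded below. Uniform continuity of $h$ near $X$ completes the proof. ∎

The bracket condition holds for generic $g$ when $n_u\ge2$ [23]. Fully actuated mechanical systems with unconstrained forces and outputs $h(q)$ are covered as well. Indeed, imposing $\ddot q=-2\lambda\dot q-\lambda^2(q-\xi)$ from rest at $q(0)=\xi(0)$ gives $\|q-\xi\|\le2\nu/\lambda$, so Theorem 1 applies. For instance, the spatial tip position of such an arm has an abstraction of order $7$, whatever the number of joints.

For integrators, the abstraction also has a Lyapunov-type certificate, provided that differentiability is not required.

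**Proposition 1.** Let $\dot x=u$ with $D=U=\mathbb R^n$, and let $h$ be globally Lipschitz. For each $\varepsilon>0$ there are a neighbourhood $V$ of $m_h(X)$, constants $a,\nu>0$ and a Lipschitz function $W$ on $V\times\mathbb R^n$ such that:

- $W(\xi,x)\ge\|\kappa_h(\xi)-h(x)\|+a\operatorname{dist}(x,X)$;
- if $W(\xi_0,x_0)>\varepsilon$, some input with $\|u\|\le1$ gives $W(\xi(t),x(t))\le W(\xi_0,x_0)-at/2$ for all small $t$ and all admissible $\xi$ starting at $\xi_0$.

*Proof.* Apply Lemma 4 with $\delta=\varepsilon/4$. Put
$$a=\delta/\Lambda,\qquad c=(\operatorname{Lip}h+a)\operatorname{diam}X+2\delta,\qquad A=(c+\delta)/\beta\ge1.$$
Let $V$ be the open $\delta/A$-neighbourhood of $m_h(X)$, and define
$$W(\xi,x)=\min_\Gamma\Big\{\max_{\Gamma}\|h-\kappa_h(\xi)\|+a\operatorname{length}(\Gamma)+A\|m_h(\Gamma_{\rm end})-\xi\|\Big\},$$
where $\Gamma$ ranges over rectifiable paths from $x$ to $X$. The minimum exists by the Arzelà–Ascoli theorem. The lower bound is immediate. The Lipschitz constants in $\xi$ and $x$ are at most $1+A$ and $\operatorname{Lip}h+a$.

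Suppose that a minimiser is constant, so that $x\in X$. Choose $z\in X$ with $\|m_h(z)-\xi\|<\delta/A$. The segment from $x$ to $z$ gives $A\|m_h(x)-\xi\|\le W\le c$, whence $\|m_h(x)-m_h(z)\|\le\beta$. The path of Lemma 4 then gives $W\le4\delta=\varepsilon$.

Thus, if $W>\varepsilon$, a minimiser has positive length. Following it at unit speed for a time $t$ lowers $W(\xi_0,\cdot)$ by at least $at$. It remains to take $\nu=a/(2+2A)$. ∎

### B. Sharpness of the Order

**Theorem 2.** For every $p\ge1$ and $n\ge2p+1$ there are an open set $D\subset\mathbb R^n$, a polyhedron $X\subset D$, a smooth $h:D\to\mathbb R^p$ and $\varepsilon_0>0$ with the following property. For $\dot x=u$ with $U=\mathbb R^n$, no abstraction of order at most $2p$ has precision $\varepsilon_0$, whereas $(m_h,\kappa_h)$ has every positive precision.

*Proof.* The last claim is Corollary 1. For the first, we attach to the complex in (T1) arcs whose output profiles identify where they are attached.

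*Construction.* Let $B$ be that complex, and let $4\eta>0$ be smaller than the distance between any two disjoint faces. Let $h_0:B\to[0,1]^p$ be affine on simplices, with the images of the vertices in general position. Its fibres are finite. Hence there is $\delta\in(0,1/4)$ such that
$$S\subseteq B\text{ connected},\quad \operatorname{diam}h_0(S)\le4\delta\quad\Longrightarrow\quad\operatorname{diam}S<\eta. \tag{3}$$
Otherwise, a Hausdorff limit of closures of such sets would be a nontrivial connected subset of a fibre.

Choose distinct $b_1,\dots,b_J\in B$ such that each point of $B$ is joined to some $b_j$ by a segment in a simplex, of length less than $\eta$, on which $\|h_0-h_0(b_j)\|\le\delta$. Attach at each $b_j$ an arc $A_j$ consisting of two edges. Call the first coordinate of $h_0$ the *height*. Extend $h_0$ so that along $A_j$ the height rises linearly to $j+1$ and then falls linearly to $j-J-1$, the other coordinates being constant.

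Embed the resulting $p$-dimensional polyhedron $X$ piecewise linearly in $\mathbb R^n$. Let $\rho:D\to X$ be a neighbourhood retraction, and choose a smooth $h$ with $\|h-h_0\circ\rho\|\le\varepsilon_0:=\delta/3$. Let $\pi:X\to B$ collapse each $A_j$ to $b_j$.

Suppose that $(m,\kappa)$ has precision $\varepsilon_0$, and let $x^0(\xi)$ be the initial state that the interface assigns to $\xi$. We claim that
$$\operatorname{dist}\big(b,\ \pi\rho(x^0(m(b)))\big)<2\eta\qquad\text{for all }b\in B. \tag{4}$$
Let $z(t)$, $t\in[0,T]$, move from $b$ to a point $b_j$ as above, and then along $A_j$ to its end. Let $t_1$ be the time at which it passes the peak. If $z$ is slow enough, $m\circ z$ is admissible. Applying $\rho$ to the resulting concrete trajectory gives a path $w$ in $X$ with $w(0)=\rho(x^0(m(b)))$ and $\|h_0(w)-h_0(z)\|\le\delta$.

*The path $w$ uses the same arc.* The height of $w(T)$ is at most $j-J-1+\delta<0$. Hence $w(T)$ lies on the falling edge of some $A_i$ with $i\le j$. If $w(t_1)\notin A_i$, then during $[t_1,T]$ the path $w$ passes $b_i$ and later the peak of $A_i$. Its height rises by at least $1$ while that of $z$ decreases, contradicting $2\delta<1$. Thus $w(t_1)\in A_i$. Comparing heights at $t_1$ gives $i+1\ge j+1-\delta$, so $i=j$.

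*The path $w$ starts near this arc.* If $w([0,t_1])\subseteq A_j$, then $\pi(w(0))=b_j$ and (4) holds. Otherwise $w(t_0)=b_j$ for some $t_0\le t_1$, so $\|h_0(z(t_0))-h_0(b_j)\|\le\delta$. By the choice of the segment and the monotonicity of the rising edge, this inequality holds for $z(t)$ throughout $[0,t_0]$. Hence $h_0(w([0,t_0]))$ has diameter at most $4\delta$. A path enters or leaves an arc only through its foot, so the connected set $\pi(w([0,t_0]))$ is contained in $w([0,t_0])$. By (3), $\pi(w(0))$ is within $\eta$ of $b_j$, which proves (4).

If the order were at most $2p$, (T1) would give $b,b'$ in disjoint faces with $m(b)=m(b')$. By (4), their distance would be less than $4\eta$, a contradiction. ∎

**Remark 4.** The state space can be made all of $\mathbb R^n$. Use $\dot x=\chi(x)u$, with $\chi$ smooth, compactly supported in $D$ and equal to $1$ near $X$, and extend $h$ from a neighbourhood of the support. States with $\chi=0$ cannot move, so they cannot follow the outputs used above.

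### C. Continuous Interfaces

The interface of Theorem 1 makes discrete choices of points and paths. With one output these can be avoided.

**Proposition 2.** Let $p=1$. If some abstraction has precision $\varepsilon$ with a continuous interface, then the abstraction $(m_h,\kappa_h)$ of order $3$ has every precision $\varepsilon'>\varepsilon$ with a continuous interface.

*Proof.* Put $\delta=(\varepsilon'-\varepsilon)/2$. Cover $X$ by finitely many components $C_a$ of the sets $X\cap h^{-1}(((j-1)\delta,(j+1)\delta))$, $j\in\mathbb Z$. Write $I_a$ for the interval belonging to $C_a$. No point lies in three of the $C_a$, and each $C_a$ is a union of fibres of $m_h|_X$. The sets $m_h(C_a)$ thus form a relatively open cover of $m_h(X)$ with the same intersection pattern.

Shrink this cover to a compact one and thicken it slightly. This gives open sets $O_a\subset\kappa_h^{-1}(I_a)$ covering $m_h(X)$, without triple intersections, such that $O_a\cap O_b\neq\emptyset$ implies $C_a\cap C_b\neq\emptyset$. Let $(\lambda_a)$ be a subordinate smooth partition of unity on their union. Choose $x_a\in C_a$. For each intersecting pair $a<b$, choose a smoothly parametrised path $\Gamma_{ab}:[0,1]\to C_a\cup C_b$ from $x_a$ to $x_b$.

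Define $\sigma=\Gamma_{ab}\circ\lambda_b$ on $O_a\cap O_b$, and $\sigma=x_a$ at points belonging only to $O_a$. Then $\sigma$ is smooth, takes values in $X$, and satisfies $|h\circ\sigma-\kappa_h|\le2\delta$. On a smaller neighbourhood of $m_h(X)$ its derivative is bounded. If $(m,\kappa)$ is the given abstraction, then $m\circ\sigma\circ\xi$ is admissible for it whenever $\xi$ is slow. Composing with its interface gives the required continuous interface. ∎

With two outputs this fails. We begin with a general obstruction, which does not involve $f$ or $U$.

**Lemma 5.** Let $X$ be convex, $\varepsilon>0$ and $O\subseteq\mathbb R^p$ open. Let $\rho$ be a continuous map from
$$N=\{x\in D:\|h(x)-y\|\le\varepsilon\text{ for some }y\in O\}$$
to a topological space. Let $C\subseteq X\cap h^{-1}(O)$ be path-connected, let $x_*\in C$, and let $e:\mathbb T^d\to C$ be continuous. Suppose that:

(i) $\rho\circ r\circ e$ is $\pi_1$-injective for every continuous $r:C\to D$ with $\|h\circ r-h\|\le\varepsilon$ on $C$;

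(ii) $\rho$ maps every loop in $\{x\in D:\|h(x)-h(x_*)\|\le\varepsilon\}$ to a null-homotopic loop.

Then every abstraction that has precision $\varepsilon$ with a continuous interface has order greater than $d$.

*Proof.* Let $(m,\kappa)$ be such an abstraction, with neighbourhood $V$ and speed $\nu$. The open set $V_O=V\cap\kappa^{-1}(O)$ contains $m(C)$. By Lemma 1, it suffices to show that $m\circ e:\mathbb T^d\to V_O$ is $\pi_1$-injective.

Let $a$ be a loop in $\mathbb T^d$, put $c=e\circ a$, and suppose that $m\circ c$ is null-homotopic in $V_O$. There is a homotopy $H:S^1\times[0,1]\to V_O$ from $m\circ c$ to the constant loop at $m(x_*)$. By making it stationary near both ends and mollifying in the second variable, we may assume that $\partial H/\partial s$ is continuous.

Fix $x_0\in X$. For $x\in C$ and $(\theta,s)\in S^1\times[0,1]$, define on $[0,2T]$
$$\xi^x(t)=m\big(x_0+\min\{t/T,1\}(x-x_0)\big),\qquad
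\xi^{\theta,s}(t)=\begin{cases}\xi^{c(\theta)}(t),&t\le T,\\ H\big(\theta,s(t-T)/T\big),&t\ge T.\end{cases}$$
For one sufficiently large $T$, all these trajectories are admissible. They all start at $m(x_0)$, and their derivatives depend continuously in $L^\infty$ on the parameters. The concrete states $r(x)$ and $R(\theta,s)$ that they produce at time $2T$ are therefore continuous.

The precision bound shows that $r$ is as in (i), that $R$ takes values in $N$, and that $R(\cdot,1)$ is a loop as in (ii). Since $R(\cdot,0)=r\circ c$, the loop $\rho\circ r\circ e\circ a$ is null-homotopic. By (i), so is $a$. ∎

We next construct two-output maps to which Lemma 5 applies. The idea is to label $d$ independent loops by different winding numbers of a single complex output.

Let $P$ be a connected polyhedron, $w:S^1\to P$ a closed edge path, and $K=P^d$. Let $c_j$ be a loop in $K$ that follows $w$ in the $j$-th factor and is constant in the others. Form a polyhedron $L$ by attaching to $K$:

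- a cylinder $Z_j=S^1\times[0,1]$ for each $j=1,\dots,d$, with $(\theta,0)$ glued to $c_j(\theta)$;
- a segment $[0,2]$, with $0$ glued to a point $o\in K$.

Put $q_j=d+j$. Define $h_0:L\to\mathbb C$ by $h_0=0$ on $K$, $h_0(\theta,s)=se^{iq_j\theta}$ on $Z_j$, and $h_0(t)=t$ on the segment.

Suppose that $L$ is embedded in the interior of a closed cube $B\subseteq X$. Let $\rho:N_0\to L$ be a retraction of an open neighbourhood $N_0\subseteq\operatorname{int}B$. Let $\chi:B\to[0,1]$ be continuous, equal to $1$ on $L$ and to $0$ outside $N_0$. Let $h_e:D\setminus\operatorname{int}B\to\mathbb C$ be any continuous map equal to $2$ on $\partial B$. Finally, put
$$\Theta(y)=y\exp\big(10\,i\,b(|y|)\sin(\arg y)\big),\qquad\Theta(0)=0,$$
where $b$ is continuous, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then $|\Theta(y)|=|y|$, $\Theta(2)=2$ and $|\Theta(y)-y|\le6$. Define the continuous map
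$$h_*=\begin{cases}(2\chi-1)\,h_0\circ\rho&\text{on }B\cap\{\chi\ge1/2\},\\ 2-4\chi&\text{on }B\cap\{\chi\le1/2\},\\ \Theta\circ h_e&\text{on }D\setminus B.\end{cases} \tag{5}$$

**Lemma 6.** Let $X$ be convex, and let $w$ have infinite order in $\pi_1(P)$. If $|h-h_*|<1/4$ on $D$, then the hypotheses of Lemma 5 hold with $\varepsilon=1/2$.

*Proof.* Take $O=\{|y|<5/4\}$, $C=K\cup Z_1\cup\dots\cup Z_d$ and $e(\theta_1,\dots,\theta_d)=(w(\theta_1),\dots,w(\theta_d))$. Choose $x_*\in Z_1$ with $h_*(x_*)=-1$. On $N$ we have $|h_*|<2$, so $N$ lies in the union of the disjoint open sets $N_0$ and $D\setminus B$. Extend $\rho$ to the latter by a constant.

The set $B\cap\{h_*\ne0\}$ is the disjoint union of the relatively open sets
$$\Omega_j=\{\chi>1/2,\ \rho\in Z_j\setminus K\}\quad(1\le j\le d),\qquad \Omega_0=\{\chi<1/2\}\cup\{\chi>1/2,\ \rho\in(0,2]\}.$$
On $\Omega_0$, the map $h_*$ is real and positive. If a loop lies in $\Omega_l$ with $l\ge1$, and its image under $\rho$ goes $\lambda$ times round $Z_l$, then $h_*$ has winding number $\lambda q_l$ along it.

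*Condition (i).* For $r$ as in (i), we have $|h_*\circ r-h_*|<1$ on $C$. The image $\Gamma_j$ under $r$ of the top circle of $Z_j$ therefore satisfies
$$|h_*(\Gamma_j(\theta))-e^{iq_j\theta}|<1. \tag{6}$$
This loop lies either in $N_0$ or outside $B$.

Suppose that it lies outside $B$. Then $0<|h_e|<2$ along it, and by (6) some continuous argument $\omega:\mathbb R\to\mathbb R$ of $h_e\circ\Gamma_j$ satisfies
$$|\omega(\theta)+10\sin\omega(\theta)-q_j\theta|<\pi/2.$$
Hence there are $\theta_1<\theta_2$ with $\omega(\theta_1)=\pi/2$ and $\omega(\theta_2)=3\pi/2$. Between these values $\omega+10\sin\omega$ drops by $20-\pi$, whereas the inequality allows only a drop of less than $\pi$. This is a contradiction.

So $\Gamma_j$ lies in $B$. By (6), it lies in a single $\Omega_l$, and $h_*$ has winding number $q_j$ along it. Thus $l\ge1$ and $\lambda q_l=q_j$. Since $0<q_j/q_l<2$, we obtain $\lambda=1$ and $l=j$. Therefore $\rho\circ r\circ c_j$ is freely homotopic to $c_j$ in $L$.

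Now $\pi_1(L)=\pi_1(P)^d$. The homomorphism induced by $\rho\circ r\circ e$ sends the $j$-th generator of $\mathbb Z^d$ to a conjugate of $w$ in the $j$-th factor. These elements have infinite order and lie in different factors, so the homomorphism is injective.

*Condition (ii).* A loop as in (ii) satisfies $|h_*+1|<1$. If it lies outside $B$, then $\rho$ is constant on it. Otherwise it lies in some $\Omega_l$ with $l\ge1$, and $h_*$ has winding number zero along it. Its image under $\rho$ is then null-homotopic in $Z_l\setminus K$. ∎

We say that $h$ *has floor $\varepsilon_0$* if, whatever $f$ and $U$, no abstraction of order less than $n$ has precision $\varepsilon_0$ with a continuous interface.

**Theorem 3.** Let $n\ge4$ and $p\ge2$, and let $X$ be convex with non-empty interior.

(a) There is a smooth $h:D\to\mathbb R^p$, constant outside a compact set and with $\|h\|\le3$, that has floor $1/2$.

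(b) The $C^1$ maps $D\to\mathbb R^p$ that have a positive floor contain a set that is open and dense for the uniform distance.

*Proof.* If the first two components of $h$ have floor $\varepsilon_0$, so does $h$. We may therefore assume $p=2$.

Take $P=S^1$, let $w$ go once round it, and put $d=n-1$. Repeated rotation embeds $K=\mathbb T^{n-1}$ in $\mathbb R^n$ as a smooth hypersurface, with a collar $K\times[0,2]$. Give all the constant coordinates of $c_j$ a common value, different for each $j$. Since $d\ge3$, the loops $c_j$ are then disjoint. Choose $o$ outside them. The sets $c_j(S^1)\times[0,1]$ and $\{o\}\times[0,2]$ in the collar complete an embedding of $L$ in $\mathbb R^n$, and hence in the interior of any cube.

For (a), take $h_e\equiv2$ and a smooth approximation $h$ of $h_*$. Lemmas 5 and 6 apply.

For (b), let $\bar h$ be any $C^1$ output map and let $\lambda>0$. Choose an interior point $x_0$ of $X$, and put $\tilde h=(\bar h-\bar h(x_0))/\lambda$. Since $|\tilde h|<1$ near $x_0$, a continuous change of size at most $3$ makes $\tilde h$ equal to $2$ on a small cube $B$. Use the changed map as $h_e$ in (5). Then $|h_*-\tilde h|\le9$ on $D$.

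Choose a smooth $h$ with $|h-h_*|<1/8$. The map $\bar h(x_0)+\lambda h$ is within $10\lambda$ of $\bar h$. By Lemmas 5 and 6 and rescaling, every $C^1$ map within $\lambda/8$ of it has floor $\lambda/2$. ∎

The floor in (b) depends on the map, and density is asserted only for the uniform distance. We now draw the consequences for the design method of [8].

**Corollary 2.** Let $n\ge4$, $p=2$ and $D=U=\mathbb R^n$, and let $X$ be a cube. Consider $\dot x=-x+u$ with the output map constructed for Theorem 3(a).

(a) An abstraction of order $5$ has every positive precision at every speed.

(b) For any abstract dynamics of order less than $n$, every simulation function satisfying the hypotheses of Lemma 2 has $\varepsilon_W\ge1/2$.

(c) For $k<n$, no continuous $m:X\to\mathbb R^k$ and $\sigma:m(X)\to\mathbb R^n$ satisfy (1) on $X$.

*Proof.* Part (a) is Corollary 1, and (b) follows from Lemma 2 and Theorem 3. For (c), extend $\sigma$ continuously to $\mathbb R^k$. In the notation of Lemma 6, the open set $(h\circ\sigma)^{-1}(O)$ contains $m(C)$, and $\rho\circ\sigma$ is defined on it. Condition (i), applied to $r=\sigma\circ m$, shows that $m\circ e$ is $\pi_1$-injective into this open set. Lemma 1 gives $k\ge n$. ∎

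This system is incrementally stable with a quadratic Lyapunov function, and its output map is globally Lipschitz. It thus satisfies the standing assumptions of [8]. Nevertheless, if the output region of interest contains $h(X)$, the procedure of [8] cannot remove a single state. By Proposition 1, applied after cancelling the drift, a Lipschitz certificate exists at order $5$ for each precision.

### D. Undecidability

We finally show that the existence of a continuous design cannot be tested by an algorithm, even with a wide margin.

**Theorem 4.** Fix an integer $d\ge5$ and a rational $\varepsilon\in(0,1/2)$. Let $n=4d+1$, $D=(-2,2)^n$, $X=[-1,1]^n$, and $\dot x=u$ with $U=\mathbb R^n$. Suppose that a polynomial map $h:D\to\mathbb R^2$ with rational coefficients is promised to satisfy one of the following.

(a) There are an abstraction $(m,\kappa)$ of order $5$ and a smooth $\sigma:\mathbb R^5\to X$ such that the continuous interface $x=\sigma(\xi)$ gives precision $\varepsilon$.

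(b) No abstraction of order at most $d$ has precision $1/2$ with a continuous interface.

Then no algorithm determines from $h$ which case holds.

*Proof.* Let $P$ be a triangulated presentation complex of the group in (T2). From a word we compute a closed edge path $w$ and a triangulation of $L$, which has dimension $2d$. Placing the vertices at rational points in general position embeds $L$ in the interior of $B=X$.

Compute a rational triangulation of $B$ containing a subdivision of $L$ as a full subcomplex. Let $\chi$ be the sum of the barycentric coordinates at the vertices of $L$, and put $N_0=\{\chi>0\}$. Let $\rho$ discard the other coordinates and divide by $\chi$. With $h_e\equiv2$, the map (5) is computable and has a computable modulus of continuity. Bernstein approximation therefore computes a rational polynomial $h$ with $|h-h_*|<\delta:=\varepsilon/5$ on $D$.

If the word is nontrivial, it has infinite order, and (b) holds by Lemmas 5 and 6.

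Suppose that it is trivial. Let $Q$ consist of $d$ closed unit discs and a segment $[0,2]$, with the centres and the endpoint $0$ identified. This space embeds in $\mathbb R^3$, as $d$ coaxial cones and a segment of their axis. Define $m_0:X\to Q$ as follows:

- on $\Omega_j$ with $j\ge1$, where $\rho(x)=(\theta,s)$, let $m_0(x)$ be the point $(2\chi(x)-1)se^{i\theta}$ of the $j$-th disc;
- on $\Omega_0$, let $m_0(x)$ be the point $h_*(x)$ of the segment;
- elsewhere, let $m_0(x)$ be the common centre.

The radial coordinate of $m_0$ is $|h_*|$, so $m_0$ is continuous. Moreover, $h_*=\kappa_0\circ m_0$, where $\kappa_0(te^{i\theta})=te^{iq_j\theta}$ on the $j$-th disc and $\kappa_0(t)=t$ on the segment.

Define $\sigma_0:Q\to L$ as the identity on the segment, and by $\sigma_0(te^{i\theta})=(\theta,t)\in Z_j$ for $t\ge\delta$ on the $j$-th disc. Since $c_j$ is null-homotopic in $K$, this map extends over $t\le\delta$ with values in $K\cup\{(\theta,s)\in Z_j:s\le\delta\}$, sending the centre to $o$. Thus $|h_*\circ\sigma_0-\kappa_0|\le2\delta$.

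Extension and smoothing give smooth maps $m_1:D\to\mathbb R^3$ and $\sigma_1:\mathbb R^3\to X$ with $|h_*\circ\sigma_1\circ m_1-h_*|<3\delta$ on $X$. Put
$$m=(h,m_1),\qquad\kappa(y,\zeta)=y,\qquad\sigma(y,\zeta)=\sigma_1(\zeta).$$
Then $|h\circ\sigma-\kappa|<5\delta=\varepsilon$ on $m(X)$, and hence on a neighbourhood of it. So (a) holds.

An algorithm separating (a) from (b) would therefore solve the word problem, contradicting (T2). ∎

In case (a), equation (1) holds within $\varepsilon$. Theorem 4 thus limits what can be achieved on the question left open in [8]. Sufficient conditions remain possible, but no complete algorithmic test exists at a prescribed order and tolerance.

## V. Illustrative Example

The gap between the two kinds of interface already occurs in a simple mechanism. Consider $d$ rotors with positions $z_j\in\mathbb C$, and a selector $s\in\mathbb R$ that determines which rotors drive the output. The state $x=(s,z_1,\dots,z_d)$ has dimension $n=2d+1$. Let $\dot x=u$ with $D=U=\mathbb R^n$, and
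$$h(x)=\Big(s,\ \sum_{j=1}^dl_j(s)z_j,\ \sum_{j=1}^d(|z_j|^2-1)^2\Big)\in\mathbb R^4.$$
The weights $l_j$ are smooth. All of them equal $1$ for $|s|\le1/4$. For $|s-j|\le1/4$ with $1\le j\le d$, the weight $l_j$ equals $1$ and the others vanish. The last output measures the departure of the rotors from the unit circle. Let $X$ be a ball containing
$$C=\{0\le s\le d,\ |z_1|=\dots=|z_d|=1\}.$$

### A. Switching Interface

By Corollary 1, an abstraction of order $9$ has every positive precision at every speed, for every $d$. Informally, the abstraction need not store the phase of an idle rotor, because the interface can turn that rotor into position just before it is engaged. Doing so involves choosing which way to turn it.

### B. Continuous Interface

We apply Lemma 5 with $\varepsilon=1/(16d)$ and $O=\{y_4<1/2\}$. On $N$ every $z_j$ is nonzero, so $\rho(x)=(z_j/|z_j|)_{j}\in\mathbb T^d$ is defined. Let $e$ be the inclusion of the torus $C\cap\{s=0\}$, and let $x_*=(0,1,\dots,1)$.

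For (i), consider the torus $C\cap\{s=j\}$. There $|s\circ r-j|\le\varepsilon$, so $|z_j\circ r-z_j|\le\varepsilon<1$. The $j$-th component of $\rho\circ r$ is therefore homotopic to $z_j$ on this torus. By sliding $s$, the same holds on the torus $s=0$. Hence $\rho\circ r\circ e$ is homotopic to the identity.

For (ii), let $\|h(x)-h(x_*)\|\le\varepsilon$. Then
$$\sum_j\operatorname{Re}z_j\ge d-\varepsilon,\qquad\sum_j|z_j|\le d+\sqrt{d\varepsilon}=d+\tfrac14,\qquad|z_j|\ge\tfrac34.$$
It follows that $|z_j|-\operatorname{Re}z_j\le5/16$, so $\operatorname{Re}z_j>0$ for all $j$. Thus $\rho(x)$ lies in a contractible subset of $\mathbb T^d$.

Consequently, precision $1/(16d)$ with a continuous interface requires order at least $d+1$. With $100$ rotors, a switching interface needs at most $9$ abstract states, while a continuous one needs at least $101$.

## VI. Conclusion

This paper has determined the worst-case order of kinematic abstractions for nonlinear ASHC on compact, piecewise convex operating sets. With arbitrary interfaces it is $2p+1$, independently of the dynamics and the state dimension (Theorems 1 and 2). With continuous interfaces, order $3$ suffices for one output (Proposition 2), but two outputs can rule out any reduction (Theorem 3). The latter obstruction applies to differentiable simulation functions under the hypotheses of Lemma 2, and the existence of a continuous design of given order and precision is undecidable (Theorem 4).

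These results concern order and precision. They do not bound the cost of computing the interface. Outside the fully controllable cases of Section IV-A, they also give no uniform lower bound on the admissible abstract speed.
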